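# Adaptive Submodular Optimization under Partition Matroid Constraints with a Fixed Number of Hidden Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The guarantee of the adaptive greedy policy under matroid constraints rests on adaptive submodularity, which fails whenever an observation can make an item more attractive. We drop this assumption for priors in which item states are independent given one of $m$ hidden hypotheses. For every fixed $m$ and $\varepsilon>0$, we give a randomized polynomial-time $(1-1/e-\varepsilon)$ approximation to the best adaptive policy under any partition matroid. The utility may be any monotone submodular function of the selected set and may depend on the hypothesis. The ratio is optimal, and it becomes $1-\varepsilon$ for modular utilities. The proof shows that a number of rounds of observation depending only on $m$ and $\varepsilon$ always suffices. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant ratio is possible if $m$ is part of the input, and no ratio independent of $m$ is possible for general matroids. For utilities that also depend on the observed states we obtain $(1-1/e)/4-\varepsilon$. This improves to $1-1/e-\varepsilon$ when single observations have small value and each capacity is either one or large. We apply these results to match-making with correlated feedback and large budgets.

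## 1. Introduction

Maximizing a monotone submodular function over a matroid is well understood. The greedy algorithm obtains half of the optimum [3], the continuous greedy algorithm obtains $1-1/e$ [4], and the latter ratio cannot be improved [5, 6]. Golovin and Krause [1] carried the greedy guarantee over to policies, which see the state of each item before choosing the next. Their theorem requires *adaptive submodularity* [2]: no observation may raise the expected marginal benefit of any item. Their match-making application secures this property by assuming independent states. Under independence, however, a non-adaptive solution already achieves $1-1/e$ over a matroid [7], and adaptivity is never worth more than a factor of two [8].

Adaptivity matters most when early choices teach us which later choices are good. The basic model of this effect is the naive Bayes model, in which item states are independent given an unknown hypothesis $\theta\in\{1,\dots,m\}$. The hypothesis could be a fault in a machine or the type of a customer. Here the greedy policy fails even on trivial instances. Suppose we may take one test, which reveals $\theta$ but has no value, and one of $m$ guesses, which pays 1 if correct. The greedy policy guesses first and earns $1/m$, which is also the best non-adaptive value. With many noisy items the problem is difficult even for $m=2$, since each choice trades information against utility and uses up part of the constraint.

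In this article, we show that for fixed $m$ such problems can be approximated as well as their deterministic counterparts under any partition matroid, including a cardinality constraint. If the utility is a monotone submodular function $f_\theta$ of the selected set, we obtain $1-1/e-\varepsilon$. If it is modular, we obtain $1-\varepsilon$ (Theorem 11). No assumption is made on the noise. The main step holds for all independence systems and all nonnegative set functions $f_\theta$: some near-optimal policy observes only $(m/\varepsilon)^{O(m)}$ times and chooses among a bounded number of sets (Theorem 4). We then treat utilities that depend on the observed states, and show that the restrictions on $m$ and on the matroid cannot be removed.

Optimizing for the most valuable single hypothesis gives a ratio of $(1-1/e)/m$. We know of no earlier ratio independent of $m$. Related work on hidden hypotheses gives logarithmic guarantees for covering problems [10, 11], or relies on separation conditions on the noise [9, 12]. Policies with few rounds have been studied under adaptive submodularity [16]. Closest in method are the approximation schemes for stochastic dynamic programs with independent items [13, 14, 15], from which we take batches, Poisson approximation and signatures. Rounding the posterior as one would round a state in those schemes is not enough, because it may move in many tiny steps of both signs. We handle such steps with Lindeberg's replacement method and Krylov's smoothing of value functions [17]. We also adapt the use of queues for delayed feedback [18], and the combination of enumeration and rounding used for knapsack constraints [19].

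## 2. Background

### 2.1. Submodular optimization over polytopes

For a set function $G$ on a finite set $\mathcal C$, write $G(c\mid X)=G(X\cup\{c\})-G(X)$. The function is *monotone* if these marginals are nonnegative, *submodular* if they do not increase with $X$ (for $c\notin X$), and *modular* if they do not depend on $X$. Its *multilinear extension* $F(y)$ is the expectation of $G$ on a set containing each $c$ independently with probability $y_c$.

We use the continuous greedy algorithm in the form established by its usual analysis.

**Theorem 1 ([4]).** *Let $G$ be nonnegative, monotone and submodular. Let $\mathcal Q\subseteq[0,1]^{\mathcal C}$ be a nonempty, explicitly given polytope, and put*

$$\beta=\min_{y\in[0,1]^{\mathcal C}}\Big(F(y)+\max_{x\in\mathcal Q}\langle x,\nabla F(y)\rangle\Big).\tag{1}$$

*A randomized algorithm, polynomial in the input size and $1/\varepsilon$, finds $y\in\mathcal Q$ with $\mathbb E F(y)\ge(1-1/e)\beta-\varepsilon\max_cG(\{c\})$.*

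Indeed, the algorithm moves from the origin for unit time, with velocity the best $x\in\mathcal Q$. It ends in $\mathcal Q$, and $dF/dt\ge\beta-F$ up to discretization and sampling errors.

Two standard consequences of submodularity will be used. First, $\beta\ge G(X)$ whenever the indicator vector of $X$ lies in $\mathcal Q$. Second, suppose $\mathcal C$ is divided into groups on each of which $y$ sums to one. Then drawing one element from each group, independently and according to $y$, gives expected value at least $F(y)$.

### 2.2. Adaptive optimization with a hidden hypothesis

There is a set $E$ of $n$ items and a finite set $O$ of states. A hypothesis $\theta\in[m]$ is drawn from a prior $\mu$ and is not shown. Given $\theta$, the states $\Phi(e)$ are independent, with explicitly given laws $P_{e\theta}$.

A *policy* selects items one at a time and sees the state of each. Its final set $A$ must belong to a downward-closed family $\mathcal I$, which we assume contains all singletons. The utility is $f_\theta(A)\ge0$, available through a value oracle. Let OPT be the largest expected utility of a policy. This is a case of Problem (2) of [1], with $f(A,\Phi)=\mathbb E[f_\theta(A)\mid\Phi]$.

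It is convenient to absorb the prior into a *payoff*

$$g(A,\theta)=\mu_\theta f_\theta(A)/\mathrm{OPT}.$$

Any feasible set can be selected non-adaptively, so $g(A,\theta)\in[0,1]$ for $A\in\mathcal I$. For any payoff, the *value* of a policy is $\sum_\theta\mathbb E_\theta\,g(A,\theta)$, where $\mathbb E_\theta$ conditions on $\theta$. We write $\mathrm{opt}(g)$ for the best value, which is 1 under the normalization above. Our algorithms do not need to know OPT. Throughout, $0<\varepsilon\le1/2$.

### 2.3. Constraints

The following class contains partition matroids and the constraints of our application.

**Definition 2 (Split system).** *In a $(B,p)$-split system, $E$ is divided into* blocks *and* free items. *Each block has its own independence system, whose sets have at most $B$ items. The free items obey constraints $|A\cap E_i|\le b_i$, where every $b_i\ge B$ and every item lies in at most $p$ of the sets $E_i$. A set is feasible if it meets all these requirements.*

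A partition matroid is $(B,1)$-split for every $B$: take the parts of capacity below $B$ as blocks.

## 3. Adaptive Optimization in a Bounded Number of Rounds

**Definition 3 (Plan).** *A plan is a rooted tree with a* batch *$S_\nu\subseteq E$ at each internal node $\nu$. The batches on the path to a leaf $z$ are disjoint, and their union $A_z$ is feasible. A policy* follows *the plan if it starts at the root and repeatedly selects the current batch, observes it, and chooses a child, until it reaches a leaf.*

**Theorem 4.** *There are $R=(m/\varepsilon)^{O(m)}$ and $N=N(m,\varepsilon)$ such that the following holds for every $\mathcal I$ and all nonnegative set functions $f_\theta$. Some policy of expected utility at least $(1-\varepsilon)\mathrm{OPT}$ follows a plan of depth at most $R$ with at most $N$ nodes.*

The proof first replaces frequent weak signals by rare signals from a fixed alphabet. It then shows that rare signals can be delayed.

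### 3.1. Replacing weak signals by rare ones

A *move* is a pair $a=(e,\Theta)$ with $\emptyset\ne\Theta\subseteq[m]$. It selects $e$ and forfeits the payoff under all hypotheses outside $\Theta$.

We describe its observation by a likelihood vector, as in [20]. Let $\bar P$ be the average of $P_{e\theta}$ over $\theta\in\Theta$, and draw $o$ from $\bar P$. Define $\ell_a$ to have coordinates $P_{e\theta}(o)/\bar P(o)$ on $\Theta$ and zero elsewhere. It has mean $\mathbf 1_\Theta$ and lies in

$$D_\Theta=\Big\{\ell\ge0:\ \ell\text{ vanishes off }\Theta,\ \sum_\theta\ell_\theta=|\Theta|\Big\}.$$

Conversely, any random vector $\ell\in D_\Theta$ with mean $\mathbf 1_\Theta$ defines an experiment. Under $\theta\in\Theta$, it shows the *signal* $\sigma$ with probability $\mathbb P[\ell=\sigma]\,\sigma_\theta$. Seeing the signal of $\ell_a$ is equivalent to seeing $o$, because the law of $o$ given the signal is the same for all $\theta\in\Theta$.

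Let $\|\cdot\|$ be the maximum norm. The *information* of a move is

$$\chi(a)=\mathbb E\|\ell_a-\mathbf 1_\Theta\|^2.$$

Call $\varphi:D_\Theta\to\mathbb R$ *regular* if it is 1-Lipschitz and, within distance $1/2$ of $\mathbf 1_\Theta$, is $C^3$ with second and third derivatives along unit vectors bounded by 1 in absolute value.

**Lemma 5.** *For every rational $\gamma\in(0,1)$, put $K=16/\gamma^3$. There are sets $\Sigma_\Theta\subseteq D_\Theta\setminus\{\mathbf 1_\Theta\}$ of size $(2m/\gamma)^{O(m)}$ with the following property. For each move $a$, one can efficiently compute the law of a random vector $\ell'_a\in\Sigma_\Theta\cup\{\mathbf 1_\Theta\}$ with mean $\mathbf 1_\Theta$ such that, for all regular $\varphi$,*

$$\mathbb P[\ell'_a\ne\mathbf 1_\Theta]\le K\chi(a),\qquad|\mathbb E\varphi(\ell_a)-\mathbb E\varphi(\ell'_a)|\le\gamma\chi(a).$$

PROOF. Put $x=\ell_a-\mathbf 1_\Theta$, $\chi=\chi(a)$ and $r=\gamma/2$, so that $K=2/r^3$. If $K\chi\ge1$, let $x'=x$. Otherwise let

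$$b=\mathbb E[x;\|x\|\le r]=-\mathbb E[x;\|x\|>r],$$

which satisfies $\|b\|\le\chi/r$. Define the law of $x'$ as follows.

- Keep the atoms with $\|x\|>r$.
- Replace an atom with $0<\|x\|\le r$ and mass $q$ by the two points $\pm rx/\|x\|$, each of mass $q\|x\|^2/(2r^2)$.
- If $b\ne0$, put mass $\|b\|/r^2$ at $r^2b/\|b\|$.

These masses total at most $\chi/r^2+\chi/r^3\le K\chi<1$. Put the remaining mass at zero. Then $\mathbb Ex'=0$ and $\mathbf 1_\Theta+x'\in D_\Theta$.

Since $x$ and $x'$ have the same mean, we may subtract from $\varphi$ its affine approximation at $\mathbf 1_\Theta$. The kept atoms contribute equally to both expectations. The replaced atoms retain their quadratic Taylor terms, and the remainders total at most $r\chi/3$. The atom for $b$ contributes at most $\|b\|r^2/2\le r\chi/2$. So the two expectations differ by at most $r\chi$.

Finally, let $J=\lceil2K/\gamma\rceil$. Round $\mathbf 1_\Theta+x'$ randomly to a point of $D_\Theta\cap(\mathbb Z/J)^m$ within distance $1/J$, preserving the mean. This is possible by rounding each coordinate up or down while keeping the sum fixed. The point $\mathbf 1_\Theta$ does not move, so the added error is at most $K\chi/J\le\gamma\chi/2$. Let $\Sigma_\Theta$ consist of the other grid points. $\square$

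A *game* is a finite rooted tree with a payoff vector $g_h\in[0,1]^m$ at each node $h$, and a move or nothing on each edge. The player walks down, sees the signals of the moves, and may stop anywhere. Its score is the sum over $\theta$ of its expected payoff under $\theta$, with forfeits counted as zero. The *exact* version uses the experiments $\ell_a$, and the *sparse* version uses $\ell'_a$.

Fix

$$T=\lceil\ln(m^2/\varepsilon)\rceil,\qquad M=2m^3(T+1).$$

**Lemma 6.** *There is $\gamma=(\varepsilon/m)^{O(1)}$ with the following property. If each path of a game has total information at most $M+1$, then the best scores in its two versions differ by at most $\varepsilon$.*

PROOF. Number the versions 1 and 2 in either order, and write $\circ$ for the coordinatewise product. For $L\ge0$, let $V(h,L)$ be the best score from $h$ in version 2 when hypothesis $\theta$ has weight $L_\theta$. It is a maximum of functions $\langle L,v\rangle$ with $v\in[0,1]^m$. For every edge $hh'$ with move $a$,

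$$V(h,L)\ge\mathbb E\,V(h',L\circ\ell^{(2)}_a).\tag{2}$$

For an edge without a move, read $\ell_a=\mathbf 1$ and $\chi(a)=0$.

Let $s=\varepsilon/(2m)$. Let $\xi$ have independent coordinates with density $\rho$, a fixed smooth bump rescaled to $[1-s,1]$. Put $W(h,L)=\mathbb E\,V(h,L\circ\xi)$. Then $(1-s)V\le W\le V$. Averaging (2) over $\xi$ shows that $W$ also satisfies (2).

Consider $\varphi(\ell)=W(h',L\circ\ell)$ on $D_\Theta$. It is $\|L\|_1$-Lipschitz. Within distance $1/2$ of $\mathbf 1_\Theta$,

$$\varphi(\ell)=\int_{[0,3/2]^\Theta}V(h',L\circ u)\prod_{\theta\in\Theta}\frac{\rho(u_\theta/\ell_\theta)}{\ell_\theta}\,du.$$

Here $V\le\frac32\|L\|_1$, and the $j$th derivative of each factor with respect to $\ell_\theta$ has $L^1$ norm $O(s^{-j})$. Hence $\varphi/(C\|L\|_1)$ is regular for some $C=O((m/s)^3)$. By Lemma 5,

$$W(h,L)\ge\mathbb E\,W(h',L\circ\ell_a^{(1)})-C\gamma\chi(a)\|L\|_1.\tag{3}$$

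Run an optimal strategy for version 1, drawing each signal from the law of $\ell_a^{(1)}$. Let $L_t$ be the product of the first $t$ signals. Its coordinate $\theta$ is the density of the run under $\theta$, restricted to runs that have not forfeited $\theta$. So the score equals $\mathbb E\langle L,g_h\rangle$ at the stopping node, and

$$\sum_t\mathbb E\big[\|L_{t-1}\|_1\,\chi(a_t)\big]\le m(M+1).$$

Summing (3) along the run gives

$$V(\mathrm{root},\mathbf 1)\ge(1-s)\cdot\mathrm{score}-C\gamma m(M+1).$$

Scores are at most $m$, so any $\gamma\le\varepsilon/(2Cm(M+1))$ suffices. $\square$

The bound on information costs little. Let $\Gamma$ be the game whose nodes are the sequences of moves $(e_1,\Theta_1),\dots,(e_t,\Theta_t)$ such that the items are distinct and form a feasible set $A$, the sets $\Theta_i$ are nonincreasing, and the total information is at most $M$. The payoff at such a node is $g(A,\cdot)$.

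**Lemma 7.** *For every payoff $g:\mathcal I\times[m]\to[0,1]$, the exact version of $\Gamma$ has a strategy with score at least $\mathrm{opt}(g)-\varepsilon$.*

PROOF. Put $H_e(\theta,\theta')=1-\sum_o\sqrt{P_{e\theta}(o)P_{e\theta'}(o)}$. For distinct $\theta,\theta'\in\Theta$,

$$(P_{e\theta}-P_{e\theta'})^2\le2m\bar P\,\big(\sqrt{P_{e\theta}}-\sqrt{P_{e\theta'}}\big)^2.$$

Therefore $\chi(e,\Theta)\le4m\sum_{\{\theta,\theta'\}\subseteq\Theta}H_e(\theta,\theta')$.

Run an optimal deterministic policy, starting with $\Theta=[m]$. Whenever the sum of $H_e(\theta,\theta')$ over selected items reaches $T$ for a pair still in $\Theta$, discard the member under which the observations are less likely. Each pair accumulates at most $T+1$ while both members remain. So the total information is at most $M$.

Fix a pair, and consider the observation sequences $\psi$ at which its sum $H(\psi)$ first reaches $T$. Since $(1-H)e^H\le1$, induction on the decision tree gives

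$$\sum_\psi\sqrt{P_\theta(\psi)P_{\theta'}(\psi)}\;e^{H(\psi)}\le1.$$

The score lost through this pair is thus at most $\sum_\psi\min\{P_\theta(\psi),P_{\theta'}(\psi)\}\le e^{-T}$. Summing over pairs proves the claim. $\square$

### 3.2. Delaying rare signals

Fix $\gamma$ as in Lemma 6, and let $\Sigma$ be the disjoint union of the sets $\Sigma_\Theta$. We call the signal $\mathbf 1_\Theta$ *blank*. For $a=(e,\Theta)$, put $\lambda_a(\sigma)=\mathbb P[\ell'_a=\sigma]$ on $\Sigma_\Theta$, and zero on the rest of $\Sigma$. The *intensity* of $a$ is $|\lambda_a|=\sum_\sigma\lambda_a(\sigma)$. Since $\ell'_a$ has mean $\mathbf 1_\Theta$,

$$\sum_\sigma\lambda_a(\sigma)\sigma_\theta=|\lambda_a|\quad\text{for all }\theta\in\Theta.\tag{4}$$

Set

$$\Lambda=K(M+1),\quad\delta=\frac{\varepsilon}{m(3\Lambda+2m|\Sigma|)},\quad R=\lceil2\Lambda/\delta\rceil+m,\quad N=(|\Sigma|+2)^R.$$

A path of information at most $M+1$ has intensity at most $\Lambda$.

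**Definition 8 (Labeled plan).** *A labeled plan has a nonempty set $\Theta_\nu$ at each node, nonincreasing along paths. Each internal node has one child for every* report *in $\Sigma_{\Theta_\nu}\cup\{\text{blank}\}$. Let $\lambda_\nu$ and $\chi_\nu$ be the sums of $\lambda_a$ and $\chi(a)$ over the moves $a=(e,\Theta_\nu)$ with $e\in S_\nu$.*

*The plan is* valid *if every batch is a single item or has $|\lambda_\nu|\le3\delta$, and every path has information at most $M+1$. It is* strictly valid *if this holds with $2\delta$ and $M$, and its depth is at most $R$.*

For a valid plan and $\theta\in\Theta_\nu$, the *nominal law* at $\nu$ reports $\sigma$ with probability $\lambda_\nu(\sigma)\sigma_\theta$, and blank with probability $1-|\lambda_\nu|$. For a leaf $z$, let $w_{z\theta}$ be the product of these probabilities along its path if $\theta\in\Theta_z$, and zero otherwise. Define

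$$\mathrm{nom}(\mathcal P)=\sum_{z,\theta}w_{z\theta}\,g(A_z,\theta).$$

**Lemma 9.** *Every valid plan $\mathcal P$ is followed by a policy of value at least $\mathrm{nom}(\mathcal P)-2\varepsilon$.*

PROOF. Turn $\mathcal P$ into a game by expanding each batch into a path of moves, with payoff $g(A_z,\cdot)$ at each leaf and zero elsewhere. In the sparse version, go to child $\sigma$ if the batch produces exactly one nonblank signal and that signal is $\sigma$. Otherwise go to the blank child.

For a single item, this is the nominal law. For other batches, (4) shows that each $\sigma$ has between $1-|\lambda_\nu|$ and 1 times its nominal probability. The total variation error is at most $|\lambda_\nu|^2\le3\delta|\lambda_\nu|$. So the score is at least $\mathrm{nom}(\mathcal P)-3m\delta\Lambda\ge\mathrm{nom}(\mathcal P)-\varepsilon$.

Lemma 6 supplies a strategy for the exact version that loses at most another $\varepsilon$. A policy following $\mathcal P$ can execute it. $\square$

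**Lemma 10.** *For every payoff $g:\mathcal I\times[m]\to[0,1]$, some strictly valid plan $\mathcal P^*$ has $\mathrm{nom}(\mathcal P^*)\ge\mathrm{opt}(g)-3\varepsilon$.*

PROOF. By Lemmas 6 and 7, the sparse version of $\Gamma$ has a deterministic strategy $\pi$ with score at least $\mathrm{opt}(g)-2\varepsilon$. We take $\pi$ to be defined on all signal sequences.

Call a move *strong* if its intensity exceeds $\delta$, and *weak* otherwise. Cut a run of $\pi$ into rounds. A strong move is a round by itself. A round of weak moves ends when its intensity reaches $\delta$, when the next move is strong or changes $\Theta$, or when $\pi$ stops. Weak rounds have intensity below $2\delta$, and there are at most $2\Lambda/\delta+m$ rounds.

We simulate $\pi$ using one nominal report per round. For a strong move, the report is passed to $\pi$ as its signal. For weak moves, the simulator keeps a *tape* for each $\sigma\in\Sigma$, which is an interval of the real line that may contain points. Initially each tape is empty and has length $2\delta$.

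- When $\pi$ makes a weak move $a$, the simulator reads the next $\lambda_a(\sigma)$ units of every tape $\sigma$. If it finds exactly one point in all, the signal is the name of that tape. Otherwise the signal is blank.
- When a weak round $\nu$ ends, the simulator obtains its report and extends every tape $\sigma$ by $\lambda_\nu(\sigma)$ units. If the report is not blank, it puts one uniform point in the new part of the reported tape.

Every round starts with $2\delta$ unread units on each tape. Hence the whole batch of a round is determined before its report is needed.

Fix $\theta$. We couple the simulation with a true run of $\pi$, up to the time when $\pi$ stops or forfeits $\theta$. First, fill the initial part of each tape $\sigma$ with a Poisson process of rate $\sigma_\theta$. This changes anything with probability at most $2\delta m|\Sigma|$.

Next, fill every extension with such a process instead of using the report. By (4), this changes the number of new points from Bernoulli to Poisson, both with mean $|\lambda_\nu|$. The law of each point is unchanged. The error is at most $|\lambda_\nu|^2$ per round, and at most $2\delta\Lambda$ in total.

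Now each extension has a length determined by the past, and its content is conditionally Poisson. We may therefore regard the tapes as independent infinite Poisson processes drawn in advance. The signals given to $\pi$ do not depend on how far ahead the tapes have been uncovered. Given its earlier signals, a weak move $a$ reads fresh intervals, and shows $\sigma$ with probability $\lambda_a(\sigma)\sigma_\theta e^{-|\lambda_a|}$. This is within $|\lambda_a|^2$ of the true law in total variation, for a total error of at most $\delta\Lambda$.

Summed over $\theta$, the loss is at most $m\delta(3\Lambda+2m|\Sigma|)=\varepsilon$. The uniform variables that place the points can be drawn in advance, independently of $\theta$ and the reports. Fix them at values that do at least as well as the average. The simulator then becomes a strictly valid plan, in which each leaf inherits the label of its parent. $\square$

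A strictly valid plan has at most $N$ nodes. Lemmas 9 and 10, applied with $\varepsilon/5$, prove Theorem 4.

## 4. Adaptive Optimization over Partition Matroids

We can now state the main result.

**Theorem 11.** *For all fixed $m$, $p$ and $\varepsilon$ there are a constant $B$ and a randomized polynomial-time algorithm with the following guarantee on $(B,p)$-split systems, and hence on all partition matroids. If every $f_\theta$ is monotone submodular, the algorithm returns a policy of expected utility at least $(1-1/e-\varepsilon)\mathrm{OPT}$. If every $f_\theta$ is monotone and modular, the guarantee is $(1-\varepsilon)\mathrm{OPT}$.*

The ratio $1-1/e$ is optimal already for $m=1$ and a cardinality constraint [5, 6]. The modular case includes sequential Bayesian diagnosis with nonnegative decision utilities: give the tests value zero, and put the final decisions in an extra part of capacity one.

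We prove the theorem with error $O(\varepsilon)$, which suffices after rescaling. A *group* is a block or a single free item. Given a labeled tree, a *configuration* of a group specifies which of its items lie in each batch. On each path, these items must be distinct and must respect the constraint of the block. A group has at most $(n+1)^{BN}$ configurations.

The *signature* of a plan or configuration is the list of its vectors $(\lambda_\nu,\chi_\nu)$. Signatures add over groups. The signature of a strictly valid plan has $\ell_1$ norm at most $Z=N(M+1)$.

Put $\eta=\min\{\delta/3,\ \varepsilon/(5m^2N)\}$. Choose positive $\zeta\le\delta$ and $\kappa\le\varepsilon$ with

$$\sqrt{N(|\Sigma|+1)\,\zeta\,(Z+1)}+2\kappa(Z+1)\le\eta^2.\tag{5}$$

Let $k_0=\lceil Z/\zeta\rceil$ and $B=\lceil2k_0/\kappa+4p/\kappa^3\rceil$. A configuration is *heavy* if its signature has $\ell_1$ norm above $\zeta$, and *light* otherwise.

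A *guess* for a strictly valid plan $\mathcal P^*$ consists of:

1. its tree, its labels, and its *strong nodes*, those with $|\lambda_\nu|>2\delta$;
2. its heavy configurations, of which there are at most $k_0$;
3. a grid vector $t$ within $\ell_1$ distance $\eta$ of the total signature of its light configurations;
4. grid values $\hat w_{z\theta}\in[0,1]$ within $\eta$ of its weights $w_{z\theta}$.

There are polynomially many guesses, and the algorithm tries them all. For a given guess, let $\mathcal C$ contain the light configurations of the remaining groups that are empty at strong nodes. Let $\mathcal Q$ be the polytope of nonnegative $y\in\mathbb R^{\mathcal C}$ such that:

- $y$ sums to one on each remaining group;
- the $y$-weighted sum of signatures is within $\ell_1$ distance $\eta$ of $t$;
- on each path, the $y$-weighted number of items of each $E_i$ is at most $b_i$.

For $X\subseteq\mathcal C$, let $A_z(X)$ be the set of items placed on the path to $z$ by $X$ or by the heavy configurations. Define

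$$G(X)=\sum_{z,\theta}\hat w_{z\theta}\,g(A_z(X),\theta).$$

This function is monotone submodular, and $G(\{c\})\le mN$ for all $c$. If the guess matches $\mathcal P^*$, then the set $X^*$ of its light configurations has its indicator vector in $\mathcal Q$.

We round $y\in\mathcal Q$ to a plan in three steps.

1. Draw one configuration from each remaining group according to $y$, obtaining $X$. Add the heavy configurations.
2. Erase the light configuration of each free item independently with probability $\kappa$.
3. Scan the batches from the root down. Remove a light free item from a batch if some $E_i$ containing it already has $b_i-k_0$ light items on the current path.

All paths are then feasible.

**Lemma 12.** *Suppose the guess matches a strictly valid plan. If invalid outputs count as zero, the rounded plan has expected nominal value at least $(1-2\kappa)\,\mathbb EG(X)-\varepsilon$.*

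PROOF. Fix a leaf $z$. After step 2, the light free items appear on its path independently. Call such an item $e$ *safe* if each $E_i\ni e$ has fewer than $b_i-k_0$ other light items on that path. A safe item is not removed from the path. Each count has mean at most $(1-\kappa)b_i$ and variance at most $b_i$. By Chebyshev's inequality, $e$ is unsafe with probability at most $4p/(\kappa^2B)\le\kappa$, independently of its own configuration.

Condition on the configurations of the blocks, and order the light free items after all other items. By submodularity, the payoff at $z$ after step 3 is at least the payoff of the other items plus the marginals of the safe items. Here each marginal is taken over all earlier items present after step 2. The marginal and the indicator of safety both decrease as other items are added. By Harris's inequality, step 3 thus retains a $1-\kappa$ fraction of the expected payoff. Step 2 does as well, by submodularity. So the final sets satisfy

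$$\mathbb E\sum_{z,\theta}\hat w_{z\theta}\,g(A_z,\theta)\ge(1-2\kappa)\,\mathbb EG(X).\tag{6}$$

After step 1, the variances of the signature coordinates sum to at most $\zeta(Z+1)$. Steps 2 and 3 remove expected $\ell_1$ mass at most $2\kappa(Z+1)$. By (5) and Markov's inequality, with probability at least $1-\eta$ the final signature is within $\ell_1$ distance $3\eta$ of that of the matched plan.

In this event the plan is valid. Indeed, $3\eta\le\delta$, and each strong node still holds its single item, whose configuration is heavy. Its weights are within $3m\eta$ of the matched weights, and so within $4m\eta$ of $\hat w$. The sum inside the expectation in (6) never exceeds $mN$. The total loss against (6) is therefore at most $4m^2N\eta+mN\eta\le\varepsilon$. $\square$

**Lemma 13.** *Given a plan with at most $N$ nodes, one can compute in randomized polynomial time a policy following it whose expected value is within $\varepsilon$ of the best such policy.*

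PROOF. Working upward, we store at each node a list of continuation policies. We estimate the payoff vector $v\in[0,1]^m$ of each to accuracy $\alpha$ by simulation. A leaf has just the trivial policy.

At an internal node $\nu$, store one policy for each $L$ in an $\alpha$-net of the probability simplex in $\ell_1$. It selects $S_\nu$ and computes the vector $P(\psi)$ of likelihoods of the observations. It then continues with the stored policy, over all children, that maximizes the estimate of $\langle L\circ P(\psi),v\rangle$.

Suppose that for every $L\ge0$, each child stores a policy within $\omega\|L\|_1$ of its best. Since $\sum_\psi\|L\circ P(\psi)\|_1=\|L\|_1$, the same holds at $\nu$ with $\omega+3\alpha$. Take $\alpha=\varepsilon/(6mN)$, and use enough samples that all estimates are accurate with probability $1-\varepsilon/(2m)$. At the root, return the stored policy with the largest estimated value. $\square$

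PROOF OF THEOREM 11. For each guess with $\mathcal Q\ne\emptyset$, apply Theorem 1 with accuracy $\varepsilon/(mN)$ and round the result. Keep the valid plan of largest nominal value, using the empty plan as a default, and apply Lemma 13.

For the guess matching the plan of Lemma 10, we have $G(X^*)\ge1-4\varepsilon$. Hence $\mathbb EG(X)\ge\mathbb EF(y)\ge1-1/e-O(\varepsilon)$. Lemmas 12, 9 and 13 lose a further $O(\varepsilon)$.

If the utilities are modular, $\mathbb EG(X)$ is linear in $y$. Maximizing it over $\mathcal Q$ gives $\mathbb EG(X)\ge G(X^*)$. $\square$

## 5. Application to Adaptive Match-Making

In the match-making problem of [1], the items are the edges of a graph and represent dates. User $v$ accepts at most $d(v)$ dates, and the state of a date is its feedback. The utility is a monotone submodular function of the observed (date, feedback) pairs. Golovin and Krause obtain a $1/3$ approximation when feedback is independent. We let the service be uncertain among $m$ models of compatibility, so that each date carries information about the others.

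This calls for utilities that depend on states. Let $\hat f_\theta:2^{E\times O}\to\mathbb R_{\ge0}$ be monotone submodular with $\hat f_\theta(\emptyset)=0$. A policy that observes the set $\Psi$ of (item, state) pairs now earns $\hat f_\theta(\Psi)$, and OPT refers to this utility. We assume $n\ge3$.

**Theorem 14.** *For all fixed $m$, $p$ and $\varepsilon$ there are constants $B$ and $\tau>0$ such that the following ratios can be achieved on $(B,p)$-split systems in randomized polynomial time:*

*(a) $(1-1/e)/4-\varepsilon$ in general;*

*(b) $1-1/e-\varepsilon$, if every block allows at most one item and $\hat f_\theta(\{(e,o)\})\le\tau\,\mathrm{OPT}/\ln n$ for all $e,o,\theta$.*

Degree constraints with all $d(v)\ge B$ form a $(B,2)$-split system without blocks, so the theorem covers match-making with large budgets. Suppose the goal is the number of users with a good date. One observation is then worth at most 2, so part (b) applies once OPT exceeds a constant times $\ln n$.

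PROOF. Let $f_\theta(A)=\mathbb E_\theta\hat f_\theta(\{(e,\Phi(e)):e\in A\})$, which is monotone submodular. We can estimate it by summing, over $e\in A$ and $o\in O$, the product of $P_{e\theta}(o)$ and the sampled marginal of $(e,o)$ over earlier items. Each product is at most $f_\theta(\{e\})$. So normalized values can be estimated to any inverse polynomial accuracy, which is all that Section 4 needs.

*Part (a).* We use the coupling behind the adaptivity gap of [8], in both directions. Fix $\theta$ and a policy. Let $\Psi'$ contain the selected items with fresh independent states, so that $\mathbb E_\theta\hat f_\theta(\Psi')=\mathbb E_\theta f_\theta(A)$. By submodularity,

$$\hat f_\theta(\Psi\cup\Psi')\le\sum_t\Big[\hat f_\theta\big((e_t,o_t)\mid\Psi_{<t}\big)+\hat f_\theta\big((e_t,o'_t)\mid\Psi_{<t}\big)\Big].$$

The two terms have the same conditional expectation, so the right side has mean $2\mathbb E_\theta\hat f_\theta(\Psi)$. The same argument applies with $\Psi'_{<t}$ in place of $\Psi_{<t}$. Thus the expected utilities under $\hat f$ and $f$ are within a factor of two for every policy. Now apply Theorem 11 to $f$.

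*Part (b).* Put $\hat g_\theta=\mu_\theta\hat f_\theta/\mathrm{OPT}$ and $g(A,\theta)=\mu_\theta f_\theta(A)/\mathrm{OPT}$. Let $a=\tau/\ln n$ and $c_0=2m/\varepsilon$. Run the algorithm of Section 4 for $g$ with accuracy $\varepsilon/c_0$, with one change. In defining $G(X)$, give the items of each configuration their own independent states, and take the expectation of $\hat g_\theta$. This keeps $G$ monotone submodular, and does not alter it on sets with one configuration per group. The constant $\tau$ is chosen last, small enough that every error term involving it is at most $\varepsilon$.

We must bound $\beta$ from below for some guess. For each guess with $\mathcal Q\ne\emptyset$, let $y^\circ$ attain the minimum in (1). For a leaf $z$ and hypothesis $\theta$, sample configurations independently according to $y^\circ$ and add the heavy ones. Let $Y$ be the resulting set of (item, state) pairs on the path to $z$. Define

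$$u(e,o)=\mathbb E\,\hat g_\theta((e,o)\mid Y),\qquad U_{z\theta}(A)=\mathbb E\,\hat g_\theta(Y)+\sum_{e\in A}\sum_oP_{e\theta}(o)\,u(e,o).$$

Over all guesses there are at most $n^{D-1}$ such functions, for a constant $D$. Let $g'(A,\theta)$ be the minimum of $c_0$ and all the values $U_{z\theta}(A)$ for this $\theta$.

We claim that $\mathrm{opt}(g')\ge1-O(\varepsilon)$. Run an optimal policy for $\hat f$ under $\theta$. For each function above, $\hat g_\theta(\Psi)\le\mathbb E\hat g_\theta(Y)+\sum_tu_t$, where $u_t=u(e_t,o_t)\in[0,a]$. Let $\bar u_t$ be the conditional mean of $u_t$. The process

$$(1+\varepsilon)^{\sum_tu_t/a}\,e^{-\varepsilon\sum_t\bar u_t/a}$$

is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-1/n$ all these functions satisfy

$$\hat g_\theta(\Psi)\le(1+\varepsilon)U_{z\theta}(A)+2\tau D/\varepsilon.$$

The remaining event contributes at most $\tau$ to the expectation, since $\hat g_\theta(\Psi)\le n\tau$.

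Truncation at $c_0$ also costs little. The value passes $c_0$ with probability at most $1/c_0$, and overshoots by at most $a\le1$. The expected later gain is at most 1, because the continuation is itself a feasible policy and $\hat g_\theta$ is submodular. Altogether,

$$1\le(1+\varepsilon)\,\mathrm{opt}(g')+m\,(2/c_0+2\tau D/\varepsilon+\tau),$$

which proves the claim.

Apply Lemma 10 to $g'/c_0$, and take the guess matching the resulting plan. Each configuration puts at most one item on a path. By submodularity, its partial derivative at $y^\circ$ is at least the $\hat w$-weighted sum of the means of $u$ for its items. The heavy configurations contribute at most $k_0a$ to each $U_{z\theta}(A_z)$. Hence

$$\beta\ge F(y^\circ)+\langle\mathbf 1_{X^*},\nabla F(y^\circ)\rangle\ge\sum_{z,\theta}\hat w_{z\theta}\big(g'(A_z,\theta)-k_0a\big)\ge1-O(\varepsilon).$$

As in Section 4, the algorithm returns a policy of value $1-1/e-O(\varepsilon)$ with respect to $g$.

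Finally, for a fixed leaf, the Efron–Stein inequality bounds the variance of $\hat g_\theta$ on $A_z$ by $a\,g(A_z,\theta)\le a$. Indeed, deleting one item costs at most $a$, and these costs sum to at most the value. So the true value of the policy is within $mN\sqrt a$ of its value with respect to $g$. $\square$

## 6. General Matroids and Many Hypotheses

**Theorem 15.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the following hold for randomized polynomial-time algorithms, even with modular utilities.*

*(a) If $m$ is part of the input, no constant ratio is achievable on partition matroids.*

*(b) There is $c>0$ such that, for infinitely many fixed $m$, the ratio $m^{-c}$ is not achievable on transversal matroids.*

PROOF. In both parts we build a guessing problem. Tests have no value. One guess, which reveals nothing and has its own slot in the matroid, pays 1 if correct. We may assume that the guess comes last. We show that it is NP-hard to distinguish success probability at least $0.9$ from at most $0.7$.

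This gap can be amplified. Take $r$ independent copies with separate constraints and one joint guess. The product of the best conditional success probabilities of the copies is a supermartingale. So the gap becomes $0.9^r$ against $0.7^r$. For fixed $r$, simulating a $0.8^r$-approximate policy would distinguish the two cases.

*Part (a).* By [6], it is NP-hard to distinguish whether $k$ of the given sets cover a universe $U$, or any $k$ of them cover at most $2|U|/3$ points. Let $\theta$ be uniform in $U$, and allow $k$ tests. The test of a set shows $\theta$ if the set contains it, and is blank otherwise. The success probability is 1 in the first case and at most $2/3+1/|U|$ in the second.

*Part (b).* Consider three-dimensional matching with sides $X_0,X_1,X_2$ of size $q$ and with $t$ triples. By [21], there are constants $\alpha>0$ and $d$ such that it is NP-hard, for $2q\le t\le dq$, to distinguish a perfect matching from a maximum matching of size at most $(1-8\alpha)q$. The bound $t\ge2q$ is obtained by duplicating triples.

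In the second case, any family of at most $(1+\alpha)q$ triples covers at most $(1-\alpha)q$ points of some side. Otherwise, deleting at most $2\alpha q$ triples for each side would leave a matching of size at least $(1-7\alpha)q$.

Let $\theta=(u,v^0,v^1,v^2)$ consist of four independent uniform vectors in $\mathbb F_3^k$, for a large constant $k$. The goal is to guess the first coordinate $u_1$ together with $v^{u_1}$. An *equation* about a vector is a uniform coefficient vector together with its inner product with that vector. Put $\alpha'=\alpha/(2d)$. There is one slot for each triple, and a set of tests is feasible if they can be assigned distinct slots.

- The test of a triple needs that triple's slot. It shows an equation about $u$ with probability $(1+\alpha')k/(t-q)$.
- The test of a point in $X_i$ needs the slot of some triple containing it. It shows an equation about $v^i$ with probability $(1+\alpha')k/q$.

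Otherwise a test is blank. We may assume that $q$ is large enough for these to be probabilities. Below, $o(1)$ tends to zero as $k$ grows, uniformly in $q$.

Given a perfect matching, test the $t-q$ triples outside it. This determines $u$ with probability $1-o(1)$. Then test all of $X_{u_1}$, which determines $v^{u_1}$ with probability $1-o(1)$.

Now consider the second case. Until the first unit vector lies in the span of the coefficient vectors for $u$, the coordinate $u_1$ is conditionally uniform. If this never happens, the guess succeeds with conditional probability at most $1/3$. The first $t-(1+\alpha)q$ triple tests give at most $(1-\alpha')k$ equations in expectation. By Chebyshev's inequality they give at most $(1-\alpha'/2)k$ with probability $1-o(1)$, so they reveal $u_1$ with probability $o(1)$.

If $u_1$ is revealed later, at most $(1+\alpha)q$ triples are untested at that moment. Some side then has at most $(1-\alpha)q$ points covered by these triples, and $u_1$ names that side with probability $1/3$. In that event, at most $(1-\alpha)q$ of its points are tested in the entire run. The first $(1-\alpha)q$ tests on any side give at most $(1-\alpha'/2)k$ equations with probability $1-o(1)$, so they allow a correct guess with probability only $o(1)$. Overall, the success probability is at most $2/3+o(1)$.

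Fix $k$ large enough for the gap $0.9$ against $0.7$. With $r$ copies, $m=3^{4kr}$, and $0.8^r=m^{-c}$ for a constant $c>0$. $\square$

## 7. Conclusions

With a fixed number of hypotheses and a partition matroid, the need to learn does not change the best approximation ratio for submodular utilities of the selected set. This holds although the greedy policy and all non-adaptive solutions can lose a factor of $m$. General matroids behave differently, and a loss polynomial in $m$ is unavoidable there unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Two limitations remain. The exponent in our running time grows very quickly with $m$ and $1/\varepsilon$, so the algorithm is not practical. For utilities that depend on the observed states, we prove $1-1/e-\varepsilon$ only under the conditions of Theorem 14(b), and we do not know whether they are needed.
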